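# The local spectrum of fully connected weighted networks and the breakdown of Wigner-Dyson statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Degree fluctuations destroy the semicircle law of dense random networks and can make the spectral density diverge at the origin. We determine their effect on individual eigenvalues in the matrix model $A_{ik}=\sqrt{\kappa_i\kappa_k}\,X_{ik}$ of the dense limit, where $X$ is a real centred Wigner matrix with bounded moments. For arbitrary positive weights $\kappa_i$, we classify all limits of the eigenvalue process at the origin on the scale $1/\sum_i\kappa_i^{-1}$. They form an infinite-dimensional family, and Wigner-Dyson statistics holds if and only if $\sum_i\kappa_i^{-2}\ll(\sum_i\kappa_i^{-1})^2$. In every other class the eigenvectors keep a finite mass on single nodes, although the levels still repel. We compute the density and the eigenvector law of each class exactly. For gamma distributed weights of shape $\alpha$, the eigenvectors at the origin localize precisely when $\alpha<1$, while Wigner-Dyson statistics holds at all bounded energies outside a microscopic window around the origin. Exponential weights are marginal: they combine Wigner-Dyson statistics with an inverse participation ratio of order $(\ln N)^{-2}$. For gamma weights, the results at the origin extend to the configuration multigraph when the mean degree diverges before the number of nodes.

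## I. Introduction

The eigenvalues of a random network can be examined on two scales. The spectral density describes them collectively. The local statistics describes the positions of neighbouring eigenvalues, and it is the standard diagnostic of localization: extended eigenvectors are associated with the Wigner-Dyson statistics of the Gaussian orthogonal ensemble (GOE), and localized eigenvectors with Poisson statistics.

For dense networks the first scale is well understood. Dembo, Lubetzky and Zhang [1] proved that the spectral density of the configuration model with diverging mean degree is that of $D^{1/2}XD^{1/2}$, where $X$ is a Wigner matrix and $D$ contains the rescaled degrees. Metz and Silva [2] found that this density diverges logarithmically at the origin for an exponential degree distribution. They asked how degree fluctuations affect the local spectral properties, which are usually more universal than the density. In [3] they proposed $D^{1/2}XD^{1/2}$ as a model of the dense limit, and showed that broader degree distributions give a power-law divergence. Tapias and Sollich [4] found, by nonrigorous methods, that the eigenvectors at this divergence are multifractal.

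The existing theorems do not reach this point of the spectrum. Wigner-Dyson statistics is known for Wigner matrices [5], for bounded diagonal deformations [6], and for variance profiles whose self-consistent equation has a bounded solution [7]. The last assumption fails at the divergence. Krüger and Renfrew [8] analysed singular densities caused by vanishing blocks of the profile. Rigorous localization results for random graphs with fluctuating degrees concern the hubs and the spectral tails [9, 10].

In this work we answer the question of [2] for the matrix $D^{1/2}XD^{1/2}$ with real centred couplings of bounded moments. At the origin we make no assumption on the positive weights. We find that the universality classes are labelled by the limiting fractions that individual nodes contribute to $\sum_i1/\kappa_i$, and that Wigner-Dyson statistics is the single class in which all fractions vanish. To our knowledge the other classes have not appeared before as local limits of this ensemble. They are universal with respect to the law of the couplings, and they combine level repulsion with eigenvectors that concentrate on the most weakly connected nodes. Away from the origin we prove Wigner-Dyson statistics under conditions that allow both vanishing and unbounded weights.

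The proof rests on a symmetry of the GOE resolvent on the scale of the level spacing. This symmetry comes from scattering theory [11]. Related scalar results were proved in [12, 13], and the representation of an infinite Cauchy matrix through the sine process goes back, in the complex case, to [14]. We prove the matrix version that we need, and use it to remove an arbitrarily singular diagonal term from the resolvent. The one deep external input is the fixed-energy universality of Dyson Brownian motion [15].

Section II defines the model and section III states the results. Sections IV and V study the resolvent, and sections VI and VII derive the spectrum from it. Section VIII treats gamma weights and the configuration model. Section IX contains final remarks.

## II. The adjacency matrix of dense weighted networks

A *Wigner matrix* is a real symmetric $N\times N$ matrix $X$ whose entries $X_{ik}$, $i\le k$, are independent and centred, with $\mathbb EX_{ik}^2=1/N$ for $i\ne k$ and $\mathbb E|\sqrt NX_{ik}|^q\le C_q$ for all $i,k,q$. The diagonal may vanish and the entries may be discrete. Given deterministic weights $0<\kappa_1\le\dots\le\kappa_N$, which may depend on $N$, we set
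$$A=D^{1/2}XD^{1/2},\qquad D=\mathrm{diag}(\kappa_1,\dots,\kappa_N).$$
The weight $\kappa_i$ plays the role of the degree of node $i$ divided by the mean degree.

We write $\lambda$ for the eigenvalues of $A$ and $\psi$ for its unit eigenvectors. We put $I_q(\psi)=\sum_i|\psi(i)|^{2q}$, so that $I_2$ is the inverse participation ratio. The notation $U_N\asymp W_N$ means that $\ln(U_N/W_N)$ is tight. Convergence in law is denoted by $\Rightarrow$, and point processes carry the vague topology. Vectors are identified with diagonal matrices, and $\mathrm{Re}$, $\mathrm{Im}$ act entrywise.

For an energy $E=E_N$, put $V_i=-E/\kappa_i$. Then
$$A-E=D^{1/2}HD^{1/2},\qquad H=X+V.\tag{1}$$
We call $E$, or $V$, *admissible* if three conditions hold:

1. $\max_i|V_i|\le N^C$ for some $C$.
2. The empirical distribution of the $V_i$ converges weakly to a probability measure $\mu$ on $\mathbb R$.
3. The equation
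$$m=\int\frac{\mu(dv)}{v-m}\tag{2}$$
has a solution $m_*=a+\mathrm ib$ with $b>0$.

Up to a sign convention, Eq. (2) is the resolvent equation of [2, 3]. We define
$$\gamma_i=-\frac1{E+\kappa_im_*},\qquad s_N=\sum_i\mathrm{Im}\,\gamma_i,\qquad p_i^N=\frac{\mathrm{Im}\,\gamma_i}{s_N}.\tag{3}$$
Thus $p_i^N$ is the share of node $i$ in the mean-field density of states. The energy $E=0$ is admissible for all weights, with
$$m_*=\mathrm i,\qquad s_N=\sum_i\kappa_i^{-1},\qquad p_i^N=\frac{\kappa_i^{-1}}{\sum_k\kappa_k^{-1}}.\tag{4}$$

## III. The universality classes

### A. The limiting point processes

Let $\dots<\xi_{-1}<0<\xi_1<\xi_2<\dots$ be the $\mathrm{Sine}_1$ process with density $1/\pi$, which is the limit of $N$ times the GOE eigenvalues. Let $g_{ij}$ be independent standard Gaussians. The classes are labelled by the set
$$\nabla=\Big\{p_1\ge p_2\ge\dots\ge0:\ \sum_{i\ge1}p_i\le1\Big\},$$
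which is compact for coordinatewise convergence. We put $p_0=1-\sum_{i\ge1}p_i$.

For $p\in\nabla$, define on $\ell^2(\mathbb N)\oplus\ell^2(\mathbb Z\setminus\{0\})$
$$T_p=\lim_{M\to\infty}\sum_{|\xi_j|\le M}\frac{\Phi_j\Phi_j^T}{\xi_j},\qquad\Phi_j=(\sqrt{p_i}\,g_{ij})_{i\ge1}\oplus\sqrt{p_0}\,e_j.\tag{5}$$
Section IV shows that $T_p$ is a Hilbert-Schmidt operator. Let $\Xi(p)$ be the point process of the reciprocals of its nonzero eigenvalues. For $x\in\Xi(p)$, let $\Psi_x(i)$, $i\ge1$, be the coordinates in $\ell^2(\mathbb N)$ of the corresponding unit eigenvector. Note that $\Xi(0)=\mathrm{Sine}_1$.

### B. Main results

**Theorem 1.** *Let $X$ be a Wigner matrix, let the weights be arbitrary, and define $s_N,p^N$ by Eq. (4). The point process $\{s_N\lambda\}$ converges in law if and only if $p^N$ converges to some $p\in\nabla$. The limit is then $\Xi(p)$, and distinct $p$ give distinct laws. Jointly with the points in any bounded window, the masses $(\psi(i)^2)_i$ converge to $(\Psi_x(i)^2)_i$ in $\ell^q$ for every $q>1$. In particular, the limit is $\mathrm{Sine}_1$ if and only if*
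$$\frac{\sum_i\kappa_i^{-2}}{\big(\sum_i\kappa_i^{-1}\big)^2}\longrightarrow0.\tag{6}$$

The next theorem describes the limits. With independent standard Gaussians $g_i$, put
$$\ell_i(x)=\frac{p_i}{1+p_i^2x^2},\qquad Z_x=p_0+\sum_{i\ge1}\ell_i(x)g_i^2.$$

**Theorem 2.** *There is an absolute constant $C$ such that, for all $p\in\nabla$, $x\in\mathbb R$ and $\delta>0$,*
$$\mathbb P\big(\Xi(p)\text{ has at least two points in }(x-\delta,x+\delta)\big)\le C\delta^3.\tag{7}$$
*In particular $\Xi(p)$ is simple. For $h\in C_c(\mathbb R)$ and continuous $F$ on $[0,1]^{\mathbb N}$,*
$$\mathbb E\sum_{x\in\Xi(p)}h(x)F(\Psi_x^2)=\frac1\pi\int dx\,h(x)\,\mathbb E\Big[Z_x\,F\Big(\big(\ell_i(x)g_i^2/Z_x\big)_i\Big)\Big].\tag{8}$$
*The mean density of $\Xi(p)$ is therefore*
$$\frac1\pi\Big(p_0+\sum_{i\ge1}\frac{p_i}{1+p_i^2x^2}\Big).\tag{9}$$

By Eq. (8), every limiting eigenvector has positive mass on each node with $p_i>0$. These nodes carry all of its mass when $p_0=0$. Nevertheless Eq. (7) has the exponent of the GOE, whereas a Poisson process would give $\delta^2$.

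**Theorem 3.** *Let $X$ be a Wigner matrix and let $E$ be admissible. Suppose that $|E|s_N\to\infty$, or that $E=0$ and Eq. (6) holds. Then $\{s_N(\lambda-E)\}\Rightarrow\mathrm{Sine}_1$. For fixed $j$ and $q>1$, the eigenvector of the $j$-th eigenvalue above or below $E$ satisfies*
$$I_q(\psi)\asymp\sum_i(p_i^N)^q.$$

Negative binomial degrees lead in the dense limit to the gamma density [3]
$$\nu(\kappa)=\frac{\alpha^\alpha\kappa^{\alpha-1}e^{-\alpha\kappa}}{\Gamma(\alpha)},$$
and $\alpha=1$ is the exponential network of [2]. The microscopic scale at the origin is
$$\epsilon_N=\begin{cases}\big(\alpha^\alpha N/\Gamma(1+\alpha)\big)^{-1/\alpha},&\alpha<1,\\ 1/(N\ln N),&\alpha=1,\\ (\alpha-1)/(\alpha N),&\alpha>1.\end{cases}$$

**Corollary 4.** *Let the weights be drawn independently from $\nu$, independently of the Wigner matrix $X$.*

*(i) Let $\alpha<1$. Let $t_1<t_2<\dots$ be a Poisson process of unit rate on $(0,\infty)$, and put $\Sigma=\sum_it_i^{-1/\alpha}$ and $p_i=t_i^{-1/\alpha}/\Sigma$. Then $\{\lambda/\epsilon_N\}\Rightarrow\Sigma^{-1}\Xi(p)$, whose mean density is*
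$$\frac{\alpha\,|x|^{\alpha-1}}{2\cos(\pi\alpha/2)}.$$
*The eigenvectors with $\lambda=O(\epsilon_N)$ are localized: their mass outside the $r$ nodes of smallest weight vanishes in probability as $N\to\infty$ and then $r\to\infty$.*

*(ii) Let $\alpha\ge1$. Then $\{\lambda/\epsilon_N\}\Rightarrow\mathrm{Sine}_1$. For fixed $j$ and $q>1$, the $j$-th eigenvector on either side of the origin satisfies*
$$I_q\asymp\begin{cases}(\ln N)^{-q},&\alpha=1,\\ N^{q/\alpha-q},&1<\alpha<q,\\ N^{1-q}\ln N,&\alpha=q,\\ N^{1-q},&\alpha>q.\end{cases}$$

*(iii) For every $\alpha>0$, if $E_N\to E_0\in\mathbb R$ and $|E_N|/\epsilon_N\to\infty$, then $\{s_N(\lambda-E_N)\}\Rightarrow\mathrm{Sine}_1$.*

## IV. The limiting resolvent and its symmetry

We use the following classical facts [16].

- The number variance of $\mathrm{Sine}_1$ grows logarithmically, and the probability of at least $k$ points in $[-u,u]$ is $O(u^{k(k+1)/2})$.
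- A matrix $U$ of the circular orthogonal ensemble $\mathrm{COE}(n)$ has the same law as $WUW^T$ for every unitary $W$. Its eigenvectors form a Haar orthogonal matrix, independent of the eigenphases.
- The rescaled eigenphases of $U$ converge to $\mathrm{Sine}_1$, and $\mathbb E|\mathrm{Tr}\,U^k|^2\le Cn$ for $k\ge1$.

By Chebyshev's inequality and Borel-Cantelli, each of $[0,M]$ and $[-M,0]$ almost surely contains $M/\pi+O(M^{2/3})$ points $\xi_j$. Summation by parts then shows that
$$\mathfrak m(z)=\lim_{M\to\infty}\sum_{|\xi_j|\le M}\frac1{\xi_j-z}$$
exists, and that $\mathfrak m(\mathrm iL)\to\mathrm i$ as $L\to\infty$. We also define
$$\mathcal Y_{ik}(z)=\delta_{ik}\mathfrak m(z)+\sum_j\frac{g_{ij}g_{kj}-\delta_{ik}}{\xi_j-z},$$
and write $\mathcal Y_r$ for the upper left $r\times r$ corner. Given $\xi$, the series has independent centred terms with summable variances. At $z=\mathrm iL$ their total variance is at most $2\,\mathrm{Im}\,\mathfrak m(\mathrm iL)/L$, so $\mathcal Y_r(\mathrm iL)\to\mathrm i$ in probability.

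The same decomposition gives, for any finite sum with coefficients $c_j$ depending on $\xi$,
$$\mathbb E\Big[\Big\|\sum_jc_j\Phi_j\Phi_j^T\Big\|_{\rm HS}^2\ \Big|\ \xi\Big]\le C\Big(\Big|\sum_jc_j\Big|^2+\sum_jc_j^2\Big).\tag{10}$$
Hence the limit in Eq. (5) exists in probability in Hilbert-Schmidt norm.

All resolvents below have the form
$$Y(z)=B+\sum_j\frac{w_jw_j^T}{y_j-z},\tag{11}$$
where $B$ is real symmetric and the poles are labelled so that $\dots\le y_{-1}<0\le y_1\le\dots$. Infinite sums are principal values. For $L>0$,
$$Y(z)=\mathrm{Re}\,Y(\mathrm iL)+\sum_jf_z(y_j)w_jw_j^T,\qquad f_z(y)=\frac{L^2+yz}{(y-z)(y^2+L^2)}.\tag{12}$$
For $|y|\ge M\ge2|z|$ we have
$$|f_z(y)|\le2\Big(\frac LM+\frac{|z|}L\Big)\,\mathrm{Im}\frac1{y-\mathrm iL}.\tag{13}$$

**Lemma 5.** *Let $Y_N$ be $r\times r$ functions of the form (11). Suppose that $(y_j,w_j)_j\Rightarrow(\xi_j,(g_{ij})_{i\le r})_j$ in finite-dimensional distributions, and that $Y_N(\mathrm iL)\to\mathrm i$ in probability as $N\to\infty$ and then $L\to\infty$. Then $Y_N\Rightarrow\mathcal Y_r$ locally uniformly on the upper half plane $\mathbb C^+$. The same holds for scalar functions with $w_j=1$, with limit $\mathfrak m$.*

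*Proof.* Keep only the terms $|j|\le J$ in the sum of Eq. (12). This finite sum converges in law. By Eq. (13), the remainder is small in probability when $L$ is large and then $J$ is large, both for $Y_N$ and for the limit. This gives joint convergence at finitely many points. Montel's theorem makes it locally uniform. ∎

For a real diagonal matrix $\theta$ and a complex symmetric matrix $Q$ with $\mathrm{Im}\,Q>0$, define
$$\mathcal M_\theta(Q)=(\sin\theta+\cos\theta\,Q)(\cos\theta-\sin\theta\,Q)^{-1}.$$
To see that the inverse exists, put $v=(\cos\theta-\sin\theta\,Q)u$ and $v'=(\sin\theta+\cos\theta\,Q)u$. Then
$$\mathrm{Im}\langle u,Qu\rangle=\mathrm{Im}\langle v,v'\rangle\le(1+\|Q\|)\,\|v\|\,\|u\|.$$
So the inverse has norm at most $(1+\|Q\|)\|(\mathrm{Im}\,Q)^{-1}\|$, and $\mathcal M_\theta(Q)$ is continuous in $(\theta,Q)$. Direct multiplication gives
$$\mathcal M_\theta(Q)\mp\mathrm i=e^{\pm\mathrm i\theta}(Q\mp\mathrm i)(\cos\theta-\sin\theta\,Q)^{-1}.\tag{14}$$
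Therefore, uniformly in $\theta$,
$$\|\mathcal M_\theta(Q)-\mathrm i\|\le\|Q-\mathrm i\|\,(1+\|Q\|)\,\|(\mathrm{Im}\,Q)^{-1}\|.\tag{15}$$
When $\sin\theta$ is invertible, we also have
$$(\cot\theta-Q)^{-1}=\sin\theta\,\mathcal M_\theta(Q)\sin\theta+\sin\theta\cos\theta.\tag{16}$$

**Lemma 6.** *For every diagonal $\theta$, the random functions $\mathcal M_\theta(\mathcal Y_r)$ and $\mathcal Y_r$ have the same law.*

*Proof.* Let $U\sim\mathrm{COE}(n)$, $\varsigma=e^{2\mathrm iz/n}$ and $I=\{1,\dots,r\}$. Put
$$F_n(z)=\mathrm i\big[(1+\varsigma U)(1-\varsigma U)^{-1}\big]_{II}.$$
By the Schur complement formula,
$$(F_n-\mathrm i)(F_n+\mathrm i)^{-1}=\varsigma U_{II}+\varsigma^2U_{II^c}(1-\varsigma U_{I^cI^c})^{-1}U_{I^cI}.$$
Replacing $U$ by $WUW^T$, with $W=e^{\mathrm i\theta}\oplus1$, multiplies this matrix by $e^{\mathrm i\theta}$ on both sides. By Eq. (14), it replaces $F_n$ by $\mathcal M_\theta(F_n)$. The two functions thus have the same law, and it remains to show that $F_n\Rightarrow\mathcal Y_r$.

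Write the eigenvalues of $U$ as $e^{-2\mathrm iy_j/n}$, and let $w_j$ be $\sqrt n$ times the eigenvectors restricted to $I$. Then
$$F_n(z)=\sum_{j=1}^n\frac1n\cot\Big(\frac{y_j-z}n\Big)w_jw_j^T.$$
This has the form (11) once the poles are extended with period $\pi n$. The poles and vectors converge as required in Lemma 5.

Now take $z=\mathrm iL$. Given the eigenphases, the mean of $F_n$ is $\mathrm i+\frac{2\mathrm i}n\sum_{k\ge1}\varsigma^k\mathrm{Tr}\,U^k$. The traces are uncorrelated by rotation invariance, so this differs from $\mathrm i$ by $O(L^{-1/2})$ in $L^2$. The conditional variance of an entry is at most $Cn^{-2}\sum_j|\cot((y_j-\mathrm iL)/n)|^2$. Since the phases have uniform mean density, its expectation is at most $C(1/n+1/L)$. Lemma 5 applies. ∎

## V. The resolvent on the scale of the level spacing

In this section $V$ is any admissible diagonal matrix and $H=X+V$. We write $G(\zeta)=(H-\zeta)^{-1}$, $m_N=N^{-1}\mathrm{Tr}\,G$ and $\omega_N=\zeta+m_N$.

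For $\zeta\in\mathbb C^+$, the Stieltjes transform $m_\mu(\zeta)$ of the free convolution of $\mu$ with the semicircle law solves
$$m=\int\frac{\mu(dv)}{v-\zeta-m}.\tag{17}$$
A holomorphic self-map of $\mathbb C^+$ other than the identity has at most one fixed point. So the solution in $\mathbb C^+$ is unique, also at $\zeta=0$. By Hurwitz's theorem, $m_\mu(\mathrm i\eta)\to m_*$ as $\eta\to0$. We can therefore fix $c_0\le1/3$ such that
$$4c_0\le\eta+\mathrm{Im}\,m_\mu(\mathrm i\eta)\le\frac1{4c_0}\qquad(0\le\eta\le1).$$

### A. A local law

We adapt the scale-by-scale method of [17] so that no estimate depends on the size of the individual $V_i$. For a set $I$ of $r$ nodes, let $G^{(I)}$ be the resolvent of the minor with these nodes removed. Then
$$G_{II}=(V_I-Q)^{-1},\qquad Q=\zeta-X_{II}+X_{II^c}G^{(I)}X_{I^cI}.\tag{18}$$
For $\zeta=x+\mathrm i\eta$, let $\mathcal E(\zeta)$ be the event that $c_0\le\mathrm{Im}\,\omega_N(x+\mathrm i\eta')\le1/c_0$ for all $\eta'\in[\eta,1]$.

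**Lemma 7.** *Fix $r$ and $q$. If $\eta\le1$ and $N\eta$ exceeds a suitable constant, then, uniformly in $I$,*
$$\mathbb E\,1_{\mathcal E}\|Q-\omega_N\|^q\le C(N\eta)^{-q/2},\qquad\mathbb E\,1_{\mathcal E}\|(\mathrm{Im}\,Q)^{-1}\|^q\le C.$$

*Proof.* By interlacing, $|m_N-N^{-1}\mathrm{Tr}\,G^{(I)}|\le C/(N\eta')$ at height $\eta'$. Hence $\mathcal E$ is contained in the analogous event for the minor, with constant $c_0/2$. Condition on the minor and assume this event. The moment inequality for quadratic forms [18, Lemma B.26] bounds the $L^q$ norm of $Q-\zeta-N^{-1}\mathrm{Tr}\,G^{(I)}$ by $C(N^{-1/2}+N^{-1}\|G^{(I)}\|_{\rm HS})$. Since $\|G^{(I)}\|_{\rm HS}^2=\eta^{-1}\mathrm{Im}\,\mathrm{Tr}\,G^{(I)}\le CN/\eta$, the first bound follows.

Apply this bound, with exponent $2q'$, at height $t\eta\le1$, where $t\ge1$. On $\mathcal E$ we get $\mathrm{Im}\,Q(x+\mathrm it\eta)\ge c_0/4$, except with probability $C_{q'}t^{-q'}$. The matrix $\eta^{-1}\mathrm{Im}\,Q$ decreases with $\eta$. Therefore
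$$\mathbb P\big(\mathcal E,\ \|(\mathrm{Im}\,Q)^{-1}\|>4t/c_0\big)\le C_{q'}t^{-q'}.$$
For $t>1/\eta$ this event is empty, because $\mathrm{Im}\,Q\ge\eta$. Taking $q'>q$ gives the second bound. ∎

For $\delta\le c_0$, let $\Omega(\zeta,\delta)$ be the event that
$$|m_N(x+\mathrm i2^l\eta)-m_\mu(\mathrm i2^l\eta)|\le\delta\quad\text{for all integers }l\ge0\text{ with }2^l\eta\le1.$$

**Lemma 8.** *Fix $\delta$ and $q$. For large $N$, $|x|\le N^{-1/10}$ and $0<\eta\le1$, we have $\mathbb P(\Omega(\zeta,\delta)^c)\le C(N\eta)^{-q}$. Moreover $\Omega(\zeta,\delta)\subset\mathcal E(\zeta)$.*

*Proof.* When the height changes by a factor of at most two, so does $\mathrm{Im}\,\omega_N$. Hence $\Omega(x+2\mathrm i\eta,\delta)\subset\mathcal E(\zeta)$. For $\eta>1/2$ both events are certain.

We may assume that $N\eta$ is large, since otherwise the probability bound is trivial. On $\mathcal E(\zeta)$, Eq. (18) with $I=\{i\}$ gives
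$$\Big|G_{ii}-\frac1{V_i-\omega_N}\Big|\le\frac{|Q-\omega_N|}{c_0\,\mathrm{Im}\,Q}.$$
By Lemma 7, the error $R=m_N-N^{-1}\sum_i(V_i-\omega_N)^{-1}$ satisfies $\mathbb E\,1_{\mathcal E}|R|^{2q}\le C(N\eta)^{-q}$.

There is a $\delta'>0$ such that, for large $N$, the inequalities $\mathrm{Im}\,\omega_N\ge c_0$ and $|R|\le\delta'$ imply $|m_N-m_\mu(\mathrm i\eta)|\le\delta$. Otherwise a convergent subsequence of counterexamples would give a second solution of Eq. (17) in $\mathbb C^+$, at a point of the segment $[0,\mathrm i]$. Thus
$$\mathbb P\big(\Omega(x+2\mathrm i\eta,\delta)\setminus\Omega(\zeta,\delta)\big)\le C(N\eta)^{-q}.$$
Summing over the dyadic heights finishes the proof. ∎

We have $\|G_{II}\|\le\|(\mathrm{Im}\,Q)^{-1}\|$. Also $\eta\max_{ik}|G_{ik}|$ increases with $\eta$, because $|\partial_\eta G_{ik}|\le\eta^{-1}\max_l\mathrm{Im}\,G_{ll}$. Lemmas 7 and 8 at height $N^{-1+\varepsilon/3}$ therefore give, for fixed $z\in\mathbb C^+$, $\varepsilon>0$ and $q$,
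$$\mathbb P\Big(\max_{i,k}|G_{ik}(z/N)|>N^\varepsilon\Big)=O(N^{-q}).\tag{19}$$
These estimates depend on the law of $X$ only through the constants $C_q$.

### B. The eigenvalues of the deformed matrix

Let $y_j$ be the eigenvalues of $NbH$. Let $u_j$ be the unit eigenvectors, multiplied by independent random signs.

**Lemma 9.** *The points $y_j$ converge to $\mathrm{Sine}_1$, and $\hat m_N(z):=b^{-1}\big(m_N(z/Nb)-a\big)\Rightarrow\mathfrak m(z)$.*

*Proof.* We use the following case of [15, Theorem 2.2]. Let $H_0$ be deterministic with $\|H_0\|\le N^C$. Suppose that its normalized resolvent trace $m_0$ satisfies $c\le\mathrm{Im}\,m_0(x+\mathrm i\eta)\le C$ for $|x|\le N^{-1/5}$ and $N^{-9/10}\le\eta\le10$. Let $W$ be a GOE matrix and $t=N^{-3/5}$. Then the local correlation functions of $H_0+\sqrt t\,W$ at the origin converge to those of the GOE, after rescaling by $\rho_t(0)$. Here $\rho_t$ is the density of the free convolution of the spectrum of $H_0$ with the semicircle law of variance $t$.

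Take $H_0=\sqrt{1-t}\,X+V$. By Lemma 8 on a polynomially fine grid, it satisfies the hypotheses with probability tending to one. Lemma 8 also gives $m_0(tw)\to m_*$ in probability, locally uniformly in $w\in\mathbb C^+$. By Rouché's theorem, the fixed point of $w\mapsto m_0(tw)$ tends to $m_*$. Its imaginary part is $\pi\rho_t(0)$, so $\pi\rho_t(0)\to b$. This proves the first claim for the Wigner matrix $X^t=\sqrt{1-t}\,X+\sqrt t\,W$. The second claim for $X^t$ follows from Lemmas 5 and 8.

We return to $X$ by Green function comparison [19]. Let $\Theta$ be a smooth function, with bounded derivatives, of finitely many values of $\hat m_N$. Replace the entries of $X^t$ by those of an independent copy of $X$, one at a time. Every intermediate matrix is a Wigner matrix and obeys Eq. (19). By the resolvent expansion, this bound persists up to a factor two when one entry moves by $O(N^{-1/2+\varepsilon})$. So the first five derivatives of $\Theta$ in that entry are $O(N^{C\varepsilon})$, outside an event of probability $O(N^{-q})$ on which they are at most $N^C$.

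The first two moments of the off-diagonal entries agree. The third and fourth differ by $O(tN^{-3/2})$, and the variances on the diagonal differ by $O(t/N)$. Taylor expansion bounds the total change of $\mathbb E\,\Theta$ by
$$N^{C\varepsilon}\big(tN^{1/2}+N^{-1/2}\big)\longrightarrow0.$$
Thus $\hat m_N\Rightarrow\mathfrak m$ for $X$. Convergence of these transforms implies vague convergence of the point processes. ∎

### C. The normalized resolvent

Define $\theta_i\in(0,\pi)$ by $\cot\theta_i=(V_i-a)/b$, and put
$$Y_N(z)=b\,(\sin\theta)^{-1}G(z/Nb)(\sin\theta)^{-1}-\cot\theta.$$
This function has the form (11), with $w_j=b\sqrt N(\sin\theta)^{-1}u_j$. Since $\gamma_i=(\sin\theta_i\cos\theta_i+\mathrm i\sin^2\theta_i)/(b\kappa_i)$, Eq. (1) becomes the exact identity
$$\frac1{s_N}(A-E)^{-1}=\sqrt{p^N}\,Y_N(0)\sqrt{p^N}+\frac{\mathrm{Re}\,\gamma}{s_N}.\tag{20}$$
It holds whenever $H$ is invertible, which by Lemma 9 has probability tending to one. The next proposition shows that the limit of $Y_N$ does not depend on $V$.

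**Proposition 10.** *The functions $Y_N$ have the following properties.*

*(a) For fixed $r$ and any distinct nodes $i_1,\dots,i_r$, which may depend on $N$,*
$$(y_j,w_j(i_1),\dots,w_j(i_r))_j\Rightarrow(\xi_j,g_{1j},\dots,g_{rj})_j.$$

*(b) Fix $\delta>0$ and $q\ge1$. If $L$ is large and then $N$ is large, there is an event $\Omega$ of probability at least $1-\delta$ such that*
$$\max_{i,k}\mathbb E\,1_\Omega|Y_N(\mathrm iL)_{ik}-\mathrm i\delta_{ik}|^q\le\delta.$$

*Proof.* Put $\hat Q(z)=b^{-1}(Q(z/Nb)-a)$. Equations (16) and (18) give
$$(Y_N)_{II}=\mathcal M_{\theta_I}(\hat Q).\tag{21}$$
Take $\Omega=\Omega(\mathrm iL/Nb,\delta_1)$. By Lemma 7, $1_\Omega\|\hat Q(\mathrm iL)-\mathrm i\|$ is at most $C(\delta_1+L^{-1/2})+o(1)$ in every $L^q$, and $1_\Omega\|(\mathrm{Im}\,\hat Q(\mathrm iL))^{-1}\|$ has bounded moments. For small $\delta_1$, Eq. (15), Hölder's inequality and Lemma 8 prove (b).

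For (a), let $I=\{i_1,\dots,i_r\}$. Up to a factor tending to one, the minor is again a Wigner matrix with an admissible deformation. Its rescaled eigenvalues $y_j'$ therefore converge to $\mathrm{Sine}_1$. Its eigenvectors $u_j'$ satisfy $\|u_j'\|_\infty\to0$ in probability for fixed $j$, by Eq. (19) and
$$u_j'(k)^2\le N^{-1}\big(1+y_j'^2/b^2\big)\,\mathrm{Im}\,G^{(I)}_{kk}(\mathrm i/N).$$
Given the minor, Lyapunov's central limit theorem shows that the vectors $w_j'=\sqrt NX_{II^c}u_j'$ converge to independent standard Gaussian vectors. Apart from the negligible term $z/(Nb^2)$, the function $\hat Q$ has the form (11) with data $(y_j',w_j')$. Lemma 5 gives $\hat Q\Rightarrow\mathcal Y_r$. Along any subsequence on which $\theta_I$ converges, Eq. (21) and Lemma 6 then give $(Y_N)_{II}\Rightarrow\mathcal Y_r$.

Consequently the matrix-valued measure $\sum_j(w_jw_j^T)_{II}\,\delta_{y_j}$ converges in law to the corresponding measure of $\mathcal Y_r$. Take any joint subsequential limit of this measure and of the point process $\{y_j\}$. The support of the first is contained in the second. Both are $\mathrm{Sine}_1$ processes of density $1/\pi$, so they coincide. Since the limit is simple, each of its points is approached by exactly one $y_j$, and the attached matrix converges. The random signs turn this into convergence of the vectors. ∎

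## VI. From the resolvent to the spectrum

The following statement uses only properties (a) and (b). We append infinitely many zeros to every spectrum.

**Proposition 11.** *Let $Y_N$ have the form (11) and properties (a) and (b). Let the positive, nonincreasing probability vectors $p^N$ converge to $p\in\nabla$. Let $d$ be real and diagonal with $\|d\|\to0$, and put*
$$T_N=\sqrt{p^N}\,Y_N(0)\sqrt{p^N}+d.$$

*(i) The $k$-th largest and $k$-th smallest eigenvalues of $T_N$, and the entries $h(T_N)_{ii}$ for continuous $h$ with $h(0)=0$, converge jointly in law to those of $T_p$.*

*(ii) Uniformly over unit eigenvectors with eigenvalue bounded away from zero, $\max_{i>r}|\psi(i)|\to0$ in probability as $N\to\infty$ and then $r\to\infty$.*

*(iii) If $p=0$, the eigenvector of the $k$-th largest or smallest eigenvalue satisfies $I_q(\psi)\asymp\sum_i(p_i^N)^q$ for $q>1$.*

*Proof.* Put $\phi_j=\sqrt{p^N}\,w_j$ and
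$$S_N=\sum_{|j|\le J}f_0(y_j)\phi_j\phi_j^T,\qquad M=\min(|y_{-J}|,y_J).$$
By Eqs. (12) and (13),
$$\|T_N-S_N\|\le\|d\|+\Big(\sum_{i,k}p_i^Np_k^N\,|\mathrm{Re}\,Y_N(\mathrm iL)_{ik}|^2\Big)^{1/2}+\frac{2L}M\sum_ip_i^N\,\mathrm{Im}\,Y_N(\mathrm iL)_{ii}.\tag{22}$$
By (b), this is small in probability when $L$, $J$ and $N$ are chosen large in that order. By Eq. (10), the analogous finite sum approximates $T_p$.

We will also use the bound
$$w_j(i)^2\le\frac{y_j^2+L^2}L\,\mathrm{Im}\,Y_N(\mathrm iL)_{ii}.\tag{23}$$
For fixed $j$, it shows that any given moment of $w_j(i)$ is bounded uniformly in $i$, after removing a single event of small probability.

*(i)* We claim that, jointly with the variables in (a),
$$\langle\phi_j,\phi_l\rangle\Rightarrow\sum_{i\ge1}p_ig_{ij}g_{il}+p_0\delta_{jl}=\langle\Phi_j,\Phi_l\rangle.\tag{24}$$
The terms $i\le r$ converge by (a), and $\sum_{i>r}p_i^N\to p_0$ as $N\to\infty$ and then $r\to\infty$. It remains to show that $\sum_{i>r}p_i^NU_i$ is small, where $U_i=w_j(i)w_l(i)-\delta_{jl}$.

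Clip $U_i$ at $\pm K$ and call the result $U_i^K$. By Eq. (23), the clipping error is small in probability for large $K$, uniformly in $r$. Since $p_i^N\le1/r$ for $i>r$,
$$\mathbb E\Big(\sum_{i>r}p_i^NU_i^K\Big)^2\le\frac{K^2}r+\max_{i\ne k}|\mathbb E\,U_i^KU_k^K|.$$
Apply (a) to the maximizing pair. The last term tends to the squared mean of the clipped variable $g_{1j}g_{1l}-\delta_{jl}$, which vanishes as $K\to\infty$. This proves Eq. (24).

The eigenvalues of $S_N$ and the entries $h(S_N)_{ii}$ are continuous functions of the numbers $f_0(y_j)$, $\langle\phi_j,\phi_l\rangle$ and $\phi_j(i)$. They therefore converge. Eigenvalues are Lipschitz in the operator norm, and $T\mapsto h(T)$ is uniformly continuous on bounded sets. Equation (22) then gives (i).

*(ii)* If $T_N\psi=\tau\psi$, then
$$|\tau\psi(i)|\le\|T_N-S_N\|+\sum_{|j|\le J}|f_0(y_j)|\,\|\phi_j\|\,|\phi_j(i)|.$$
Moreover $\max_{i>r}\phi_j(i)^4\le r^{-1}\sum_ip_i^Nw_j(i)^4$, and the last sum is tight by Eq. (23).

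*(iii)* Now $\langle\phi_j,\phi_l\rangle\to\delta_{jl}$, so Eq. (22) gives $\|T_N\phi_j-\phi_j/y_j\|\to0$ in probability. The limiting eigenvalues $1/\xi_j$ are simple. Hence the corresponding eigenpair satisfies $\tau-1/y_j\to0$ and, with a suitable sign, $\|\psi-\phi_j\|\to0$.

Inserting Eq. (12) in the eigenvalue equation gives
$$(\tau-d_i)\frac{\psi(i)}{\sqrt{p_i^N}}=\sum_{|l|\le J}f_0(y_l)\langle\phi_l,\psi\rangle\,w_l(i)+R_i.$$
By Cauchy-Schwarz, with $Y=Y_N(\mathrm iL)$,
$$|R_i|\le\Big(\sum_kp_k^N|\mathrm{Re}\,Y_{ik}|^2\Big)^{1/2}+\frac{2L}M\Big(\mathrm{Im}\,Y_{ii}\sum_kp_k^N\,\mathrm{Im}\,Y_{kk}\Big)^{1/2}.$$
Let $\|\cdot\|_*$ be the $L^{2q}$ norm for the probability vector proportional to $(p_i^N)^q$. By (b) and Jensen's inequality, $\|R\|_*$ is small in the same sense as Eq. (22). Each $\|w_l\|_*$ is tight by Eq. (23), and $y_jf_0(y_j)\to1$ as $L\to\infty$. It follows that
$$\big\|\psi/\sqrt{p^N}-w_j\big\|_*\to0\quad\text{in probability}.$$
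By (a), $\max_i\mathbb P(|w_j(i)|\le\varepsilon)\le2\varepsilon$ for large $N$. Markov's inequality then shows that $\|w_j\|_*$ is bounded away from zero in probability. Since $I_q(\psi)=\|\psi/\sqrt{p^N}\|_*^{2q}\sum_i(p_i^N)^q$, this proves (iii). ∎

*Proof of Theorem 3.* For $E\ne0$, the distance from $-E$ to the line $\mathbb Rm_*$ gives $|\gamma_i|\le|m_*|/(b|E|)$. Under either hypothesis we therefore have $\max_i|\gamma_i|/s_N\to0$. Relabel the nodes so that $p^N$ is nonincreasing, and apply Proposition 11 to Eq. (20) with $p=0$. ∎

## VII. The density of eigenvalues and the level repulsion

*Proof of Theorem 2.* Suppose first that $p$ has $n$ positive entries with sum one. Then $T_p=\sqrt p\,\mathcal Y_n(0)\sqrt p$ on $\mathbb R^n$. Lemma 6 with $\theta=\pi/2$ shows that $Q=-\mathcal Y_n^{-1}$ has the law of $\mathcal Y_n$. In particular $T_p$ is almost surely invertible.

Fix $x$ and choose $\cot\theta_i=-xp_i$. Equation (16) gives
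$$(T_p^{-1}-x)^{-1}=\sqrt p\,(\cot\theta-Q(0))^{-1}\sqrt p=\sqrt{\ell(x)}\,\widetilde{\mathcal Y}(0)\sqrt{\ell(x)}+p\sin\theta\cos\theta,$$
where $\widetilde{\mathcal Y}=\mathcal M_\theta(Q)$ again has the law of $\mathcal Y_n$. The identity extends from $\mathbb C^+$ to $z=0$ because $Q$ and $\widetilde{\mathcal Y}$ are almost surely analytic there. Separating the pole $\xi_*$ of $\widetilde{\mathcal Y}$ closest to the origin, we obtain
$$(T_p^{-1}-x)^{-1}=\frac{\chi\chi^T}{\xi_*}+T'+d,\qquad\chi_i=\sqrt{\ell_i(x)}\,g_i,\qquad\|d\|\le\frac12.\tag{25}$$
The vector $\chi$ is independent of $\xi_*$, and $\|\chi\|^2=Z_x$.

We claim that, with an absolute constant,
$$\mathbb P(\|T'\|_{\rm HS}>t)\le Ct^{-3}.\tag{26}$$
Let $\Lambda=|\sum'\xi_j^{-1}|+(\sum'\xi_j^{-2})^{1/2}$, where the prime omits $\xi_*$. Since $\sum_i\ell_i\le1$, Jensen's inequality gives $\mathbb E[\|T'\|_{\rm HS}^4\mid\xi]\le C\Lambda^4$.

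Let $r_k$ be the distance from the origin to the $k$-th closest point. The points outside $[-1,1]$ contribute at most $C(1+|\mathfrak m(\mathrm i)|)$ to $\Lambda$, and there are at most $2\,\mathrm{Im}\,\mathfrak m(\mathrm i)$ points inside. Thus
$$\Lambda\le2/r_2+C(1+|\mathfrak m(\mathrm i)|)(1+1/r_3).$$
We have $\mathbb P(r_2\le u)=O(u^3)$ and $\mathbb P(r_3\le u)=O(u^6)$. Lemmas 8 and 9 with $V=0$ give $\mathbb P(|\mathfrak m(\mathrm iL)|>2)\le C_qL^{-q}$. Since $|\mathfrak m(\mathrm i)|\le L|\mathfrak m(\mathrm iL)|$ for $L\ge1$, all moments of $\mathfrak m(\mathrm i)$ are finite. Hence $\mathbb P(\Lambda>t)\le Ct^{-3}$, and the probability in Eq. (26) is at most $\mathbb E\min(1,C\Lambda^4/t^4)\le Ct^{-3}$.

Let $\mathcal N$ be the number of points of $\Xi(p)$ within distance $\delta\le1$ of $x$. The matrix in Eq. (25) has $\mathcal N$ singular values of size at least $1/\delta$. So $T'$ has at least $\mathcal N-1$ singular values of size at least $1/(2\delta)$, and
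$$\mathcal N\le1+4\delta^2\|T'\|_{\rm HS}^2.\tag{27}$$
Together with Eq. (26), this proves Eq. (7). It also bounds $\mathbb E\,\mathcal N^{5/4}$ uniformly in $p$ and $x$.

By the same two estimates, the event $\|T'\|_{\rm HS}>\delta^{-1/2}$ contributes $O(\delta^{3/2})$ to $\mathbb E\,\mathcal N$. Off this event, for small $\delta$, we have $\mathcal N\le1$. A point is present when $|\xi_*|$ lies below a threshold $\delta Z_x(1+O(\delta^{1/2}))$, and its eigenvector is then $\pm\chi/\|\chi\|+O(\delta^{1/2})$. Since $\mathbb P(|\xi_*|\le u)=2u/\pi+O(u^3)$,
$$\mathbb E\sum_{x'\in\Xi(p),\ |x'-x|\le\delta}F(\Psi_{x'}^2)=\frac{2\delta}\pi\,\mathbb E\big[Z_xF(\chi^2/Z_x)\big]+o(\delta),$$
uniformly in $x$. This is Eq. (8).

Any other $p\in\nabla$ is the limit of the probability vectors
$$p_i^n=p_i+\frac1n\Big(1-\sum_{k\le n}p_k\Big),\qquad i\le n.$$
The functions $\mathcal Y_n$ have property (a) by definition. They have property (b) on the event that $\mathfrak m(\mathrm iL)$ is close to $\mathrm i$. Proposition 11 therefore gives $\Xi(p^n)\Rightarrow\Xi(p)$.

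Equation (7) passes to the limit, so $\Xi(p)$ is simple. The convergence of the entries $h(T)_{ii}$ then gives convergence of the masses of individual eigenvectors. The left side of Eq. (8) converges because the counts are uniformly integrable. The right side converges because $\sum_{i\le n}p_i^ng_i^2/(1+(p_i^nx)^2)\to Z_x$ in $L^2$. ∎

*Proof of Theorem 1.* At $E=0$ we have $\mathrm{Re}\,\gamma=0$ in Eq. (20). If $p^N\to p$, Proposition 11(i) gives $\{s_N\lambda\}\Rightarrow\Xi(p)$. Since $\Xi(p)$ is simple, it also gives convergence of each mass $\psi(i)^2$. The masses sum to one, so part (ii) upgrades this to convergence in $\ell^q$ for $q>1$.

The density (9) extends to a meromorphic function of $x$. Its poles are $\pm\mathrm i/p_i$, and the residues give their multiplicities. Hence the law of $\Xi(p)$ determines $p$. If $p^N$ does not converge, compactness of $\nabla$ yields two subsequences with different limiting processes. Finally, Eq. (6) says that $\sum_i(p_i^N)^2\to0$, which is equivalent to $p^N\to0$. ∎

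## VIII. Exponential and negative binomial networks

### A. Gamma distributed weights

*Proof of Corollary 4.* We condition on the weights, using a Skorokhod representation where they converge in law. As $u\to0$,
$$\mathbb P(\kappa\le u)\sim\frac{\alpha^\alpha u^\alpha}{\Gamma(1+\alpha)},$$
so $1/\kappa$ has tail index $\alpha$. We use the classical limit theorems for sums of such variables [20].

For $\alpha<1$, the ordered values $\epsilon_N/\kappa_i$ and their sum converge jointly to $t_i^{-1/\alpha}$ and $\Sigma$. Theorem 1 applies with $p_0=0$, so the limiting masses sum to one. This proves the convergence and the localization in (i). By Eq. (9), the mean density is
$$\frac1\pi\int_0^\infty\frac u{u^2+x^2}\,\alpha u^{\alpha-1}du=\frac{\alpha|x|^{\alpha-1}}{2\cos(\pi\alpha/2)}.$$
After undoing the rescaling, this is the power law found in [3]. It therefore persists down to the scale of single eigenvalues.

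For $\alpha\ge1$, we have $\epsilon_Ns_N\to1$ and $\epsilon_N/\kappa_1\to0$ in probability. Also $\sum_i\kappa_i^{-q}$ is of order $N^{q/\alpha}$, $N\ln N$ or $N$, according to whether $q>\alpha$, $q=\alpha$ or $q<\alpha$. Theorem 3 gives (ii).

For (iii), the first two admissibility conditions follow from a union bound and the law of large numbers. If $E_0=0$, then $\mu=\delta_0$ and $m_*=\mathrm i$, so
$$|E|s_N=\sum_i\frac{\kappa_i|E|}{\kappa_i^2+E^2}.$$
This is a sum of independent variables in $[0,1]$. Its mean is at least $\frac12N|E|\int_{|E|}^1\nu(\kappa)\,d\kappa/\kappa$, which diverges when $|E|/\epsilon_N\to\infty$. Hence $|E|s_N\to\infty$ in probability.

If $E_0\ne0$, we may take $E_0>0$, since $-X$ is also a Wigner matrix. Then $\mu$ is carried by $(-\infty,0)$ and has a positive continuous density there. The imaginary part of Eq. (17) gives
$$\int\frac{\mu(dv)}{|v-\mathrm i\eta-m_\mu(\mathrm i\eta)|^2}\le1,$$
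and hence $|m_\mu|\le1$. Let $m$ be a limit point of $m_\mu(\mathrm i\eta)$ as $\eta\to0$. If $m$ were real, Fatou's lemma would force $m\ge0$, while uniform integrability would give $m=\int\mu(dv)/(v-m)<0$. So $m\in\mathbb C^+$, and it solves Eq. (2). Here $s_N$ is of order $N$. In both cases Theorem 3 applies. ∎

### B. The configuration model

Let $\mathcal A$ be the adjacency matrix of the configuration multigraph, with multiple edges retained and loops counted twice. Draw the degrees $K_i$ independently from the negative binomial law with mean $c$ and shape $\alpha$, adding one to the last degree if the sum is odd.

**Corollary 12.** *Parts (i) and (ii) of Corollary 4 hold for $\mathcal A/\sqrt c$ when $c\to\infty$ first and $N\to\infty$ afterwards.*

*Proof.* As $c\to\infty$, the ratios $K_i/c$ converge in law to independent gamma weights $\kappa_i$. Put $D_c=\mathrm{diag}(K_i/c)$. The matrix
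$$X_c=c^{-1/2}D_c^{-1/2}\mathcal AD_c^{-1/2}$$
has the unit eigenvector $e\propto(\sqrt{K_i})_i$, with eigenvalue $\sqrt c$.

Given the degrees, the edge multiplicities are independent Poisson variables conditioned on these degrees. Their means are $K_iK_k/\sum_lK_l$, halved for loops. By Stirling's formula, the restriction of $X_c$ to $e^\perp$ converges to a GOE matrix on that subspace, with off-diagonal variance $1/\sum_i\kappa_i$. Therefore
$$(\mathcal A/\sqrt c)^{-1}\Rightarrow\Big(\frac1N\sum_i\kappa_i\Big)^{1/2}D^{-1/2}Y(0)D^{-1/2}.$$
Here $Y(z)$ is the resolvent at $z/N$ of a GOE matrix on $e^\perp$ with variance $1/N$, extended by zero on $e$.

The prefactor tends to one as $N\to\infty$, and $\|e\|_\infty\to0$. Let $B=((1-ee^T)_{II})^{1/2}$, which tends to the identity uniformly in sets $I$ of fixed size $r$. By rotation invariance, $Y_{II}$ has the law of $BY'B$, jointly with the eigenvalues, where $Y'$ is an $r\times r$ corner of the resolvent of a GOE matrix of size $N-1$. The event $\Omega$ in Proposition 10 depends only on the eigenvalues. So $Y$ inherits properties (a) and (b), and the proof of Corollary 4 applies. ∎

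## IX. Final remarks

For the matrix $D^{1/2}XD^{1/2}$ with real centred Wigner couplings, we have determined the local spectrum at the origin for arbitrary weights. The condition of [2] for the breakdown of the semicircle law involves the relative variance of the degrees. Its local counterpart, Eq. (6), involves the inverse weights, and it is both necessary and sufficient. Gamma weights violate the semicircle law for every $\alpha$, but they violate Wigner-Dyson statistics at bounded energies only for $\alpha<1$ and only within $O(N^{-1/\alpha})$ of the origin.

The exponential network lies on the boundary. Its central eigenvectors have $I_2=N^{-o(1)}$, so their fractal dimension vanishes, and yet the eigenvalues follow the GOE law.

Our result for the configuration model takes the limit $c\to\infty$ first. We make no claim about simple graphs with $c\ll N$, where the discreteness of the smallest degrees should cut off the divergence. Their local statistics at the origin remains open, as do closed formulas for the higher correlation functions of $\Xi(p)$.
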